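# Missing Not at Random and Not Independently: The Minimax Rate for Debiasing Matrix Completion Under a Low Nuclear Norm Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

When entries of a matrix are missing not at random (MNAR), a loss computed on the revealed entries is biased. Ma and Chen [2019] showed that this bias can be removed for an arbitrary bounded matrix if the missingness probabilities have low nuclear norm structure. For an $m\times n$ matrix with $m\ge n$, their error bound has order $n^{-1/4}$. It requires entries to be revealed independently and with positive probability, and they posed the removal of these two restrictions as open problems.

We determine the minimax rate when independence is replaced by sub-Gaussian dependence of unknown form. The rate is $n^{-1/3}$. More precisely, it is $(\kappa\tau^2/(pn))^{1/3}$ up to constants, where $\tau$ is the nuclear norm radius, $p$ is the sampling rate, and $\kappa$ measures dependence. The upper bound holds uniformly over a nuclear norm ball of predictions, and it extends to probabilities that are zero at unknown locations. The lower bound holds for a single fixed prediction, even when rows are independent and we know which entries may interact. An error of order $n^{-1/2}$ is attainable if the probabilities are known or if the entries are revealed independently, so the slower rate comes from the two difficulties acting together.

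## 1 Introduction

In many partially observed matrices, the events that different entries are revealed are correlated. A viewer who goes through a phase of watching crime films rates several of them at once. A physician who becomes worried about a patient orders several related tests. Such data are also missing not at random (MNAR), since the chance of seeing an entry is related to its value. An analyst usually knows neither these chances, called *propensity scores*, nor the correlations.

If the propensity scores are known, weighting by their inverses gives an unbiased estimate of the loss of a prediction over the whole matrix [Schnabel et al., 2016]. Ma and Chen [2019] estimate the scores from the missingness pattern alone, using the nuclear-norm-constrained likelihood method of Davenport et al. [2014]. Their guarantee asks only that the data be bounded. It can therefore be used to assess a matrix completion model without assuming that the model is right. Its proof relies on entries being revealed independently.

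Other approaches to MNAR matrix completion place low rank or low nuclear norm structure on the signal itself [Mao et al., 2021; Bhattacharya and Chatterjee, 2022; Chen et al., 2026]. Agarwal et al. [2023] allow dependence and zero propensity scores, given a low rank signal and suitable fully observed blocks. Abadie et al. [2024] combine estimates of the signal and the propensity scores, and require these estimates to be independent of the noise at the entries where they are used.

Outside the matrix setting, Wang and Shah [2024], Gu et al. [2026], and Gu [2026] obtain fast rates from independent samples when only one of two nuisance functions can be learned. Chen et al. [2022] replace sample splitting by algorithmic stability, and Cao and Leung [2025] extend that approach to mixing data. The last two results assume consistent nuisance estimates, and an arbitrary matrix cannot be estimated consistently from some of its entries.

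In this paper, we ask how accurately a loss can be debiased when the matrix is arbitrary, the propensity scores are unknown, and the entries are revealed dependently. Suppose for now that a constant fraction of an $m\times n$ matrix is revealed, with $m\ge n$. We prove the following.

- **The minimax rate is $n^{-1/3}$.** Our bounds match up to constants in the dimension, sampling rate, nuclear norm radius, and strength of dependence (Theorem 1). The upper bound improves on the $n^{-1/4}$ of Ma and Chen under weaker assumptions, and it covers predictions trained on the same data.
- **Weak dependence changes the exponent.** With known propensity scores, or with independence, the error is $O(n^{-1/2})$ (Proposition 2). Our lower bound shows that no sample splitting scheme, or any other method, recovers this rate under dependence.
- **The upper bound applies to any bounded propensity model.** A model of Gaussian complexity $\beta$ allows error $O(\beta^{2/3})$ (Theorem 4). Propensity scores may be zero at unknown locations (Corollary 9). For the nuclear norm model, two explicit convex programs debias a given loss to within a factor $(\log n)^{1/3}$ of the optimal error (Theorem 3).

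## 2 Model and Algorithm

**Model.** Let $X^*\in\mathbb R^{m\times n}$ be the complete data, with $m\ge n\ge3$ (transpose if necessary). We treat $X^*$ as fixed. A random mask $M\in\{0,1\}^{m\times n}$ indicates the revealed entries, and we observe $M$ and the entrywise product $M\circ X^*$. The propensity score matrix is $P=\mathbb EM$. The entries of $M$ may be dependent, and their joint law may be related to $X^*$.

Scalar functions act on matrices entrywise, $\mathbf 1$ is the all-ones matrix, and
$$\langle U,V\rangle=\frac1{mn}\sum_{u,i}U_{u,i}V_{u,i}.$$
We write $\|\cdot\|_*$, $\|\cdot\|_2$, and $\|\cdot\|_{\max}$ for the nuclear, spectral, and entrywise maximum norms, and set
$$\mathcal F_{\tau,\gamma}=\{\Gamma:\|\Gamma\|_*\le\tau\sqrt{mn},\ \|\Gamma\|_{\max}\le\gamma\}.$$

We model $P=p\,g(A)$ for a known scale $p\in(0,1]$ and an unknown matrix $A$. The link $g:[-\gamma,\gamma]\to[0,1]$ is twice continuously differentiable, with $g'>0$. Ma and Chen take $p=1$ and the logistic link.

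The goal is to estimate the full loss of a prediction $S$,
$$L_{\rm full}(S)=\langle\ell(S,X^*),\mathbf 1\rangle .$$
We allow the squared error $\ell(s,x)=(s-x)^2$. If the data take values in a known finite set $\mathcal X$, as ratings do, we also allow any $\ell:[-1,1]\times\mathcal X\to[-2,2]$ that is 1-Lipschitz in its first argument. This includes the absolute error.

**Debiasing without sample splitting.** Let $Y\in[-1,1]^{m\times n}$ be a matrix whose entries we can compute wherever $M$ is 1, such as $X^*$ or a scaled loss matrix. Our algorithm returns a complete matrix $\widehat Y$ whose averages approximate those of $Y$.

It uses a twice continuously differentiable function $f$ on $[-\gamma,\gamma]$. Outside the supplement, $f=1/g$. Given $\varepsilon\in(0,1]$, define
$$Z=\frac{M\circ Y}{p},\qquad \omega=\mathbf 1+\frac Mp,\qquad h=\frac1{1+g},\qquad \phi(v)=K\Big(\tanh\frac v\varepsilon+v\Big),$$
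where $K=\max\{1,\max|f'/h'|\}$. Let $H$ and $\Phi$ be antiderivatives of $h$ and $\phi$.

The remaining inputs are symmetric compact convex sets $\mathcal K_1,\mathcal K_2\subseteq[-\gamma,\gamma]^{m\times n}$ and closed convex regularizers $R_j:\mathcal K_j\to[0,1]$. The algorithm, which we call TwoFit, has three steps.

1. Fit the propensity scores:
$$\widehat A=\arg\min_{\Gamma\in\mathcal K_1}\ \langle\Gamma-\omega\circ H(\Gamma),\mathbf 1\rangle+\varepsilon R_1(\Gamma).$$
2. Fit a correction:
$$\widehat V=\arg\min_{V\in\mathcal K_2}\ \langle Z\circ f'(\widehat A),V\rangle+\langle\omega\circ|h'(\widehat A)|,\Phi(V)\rangle+\varepsilon R_2(V).$$
3. Return
$$\widehat Y=Z\circ f(\widehat A)+\phi(\widehat V)\circ\big(\mathbf 1-\omega\circ h(\widehat A)\big).$$

Both programs are strictly convex. Step 3 is an augmented inverse propensity estimator [Robins et al., 1994]. The first two steps make it insensitive to each fit, as in bias-reduced and calibrated estimation [Vermeulen and Vansteelandt, 2015; Tan, 2020]. The correction does not have to predict $Y$. As in the weak regularity lemma [Frieze and Kannan, 1999], it only has to leave a residual that is nearly orthogonal to a given class of matrices.

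## 3 Theoretical Guarantees

Throughout this section, $g$ is the logistic function and $\tau\ge1$. For $p=1$, the first two assumptions are those of Ma and Chen.

**A1.** $P=p\,g(A)$ for some $A\in\mathcal F_{\tau,\gamma}$.

**A2.** $\|X^*\|_{\max}\le1$.

The third assumption replaces independence. Write $U\preceq V$ if $\mathbb EF(U)\le\mathbb EF(V)$ for every convex function $F$. Let $\Xi$ have i.i.d. entries that equal $+1$ and $-1$ with probability $p/2$ each, and 0 otherwise. Let $N$ be an independent standard Gaussian matrix.

**A3.** For some $\kappa\ge4$, we have $M-P\preceq\sqrt\kappa\,(\Xi+\sqrt p\,N)$.

When $p=1$, this says exactly that the mask is a sub-Gaussian vector with variance proxy $\kappa$, up to a universal constant. One direction follows by taking $F$ to be an exponential. The other is the theorem of van Handel [2025] that every centered 1-sub-Gaussian vector is $\preceq$ a universal multiple of a standard Gaussian vector.

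For every $p$, Lemma 8 verifies A3 in the following cases:

- The entries are revealed independently, with $\kappa=4$.
- The entries have a dependency graph of maximum degree $d$, with $\kappa=4(d+1)^2$.
- The entries are revealed independently given a random matrix $Q\in[0,p]^{m\times n}$ of probabilities, and $Q-P$ is sub-Gaussian with variance proxy of order $\kappa p$.

Our estimators use $p,\tau,\gamma,\kappa$ and nothing else about the law of $M$. Set
$$\rho=\frac{\kappa\tau^2}{pn}.$$
Constants $c,C>0$ may change from line to line and depend only on $\gamma$, $g$, $f$, and, where relevant, $|\mathcal X|$. We prove our main result in Appendices A and B.

**Theorem 1.** *Suppose that $pm\ge\log m$.*

*(a) There is an estimator $\widehat L(\cdot)$, built from TwoFit, such that under A1–A3,*
$$\mathbb E\sup_{S\in\mathcal F_{\tau,1}}|\widehat L(S)-L_{\rm full}(S)|\le C\rho^{1/3}.$$

*(b) Let $\ell$ be the squared or absolute error, and suppose that $\rho\le c$. For every estimator $\widehat L$, there is an instance satisfying A1–A3 with*
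$$\mathbb E|\widehat L-L_{\rm full}(0)|\ge c\rho^{1/3}.$$
*The instance can be chosen with $X^*\in\{0,1\}^{m\times n}$, with independent rows of $M$, and with dependence only inside known groups of columns.*

By part (a), a minimizer of $\widehat L$ over $\mathcal F_{\tau,1}$ has expected full loss within $2C\rho^{1/3}$ of the best prediction in that set. The exponent comes from a tradeoff. Regularizing at level $\varepsilon$ leaves a bias of order $\varepsilon$, while the correlation between the fits and the noise in the mask contributes order $\rho/\varepsilon^2$.

The next result, proved in Appendix C, shows that part (b) needs both unknown propensity scores and dependence.

**Proposition 2.** *Assume A1–A3 and $pm\ge\log m$, and fix $S\in[-1,1]^{m\times n}$. If $P$ is known, or if the entries of $M$ are independent, then $L_{\rm full}(S)$ can be estimated with expected error at most $C\rho^{1/2}$.*

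The regularizers behind Theorem 1(a) are defined implicitly. An explicit choice costs a factor $(\log n)^{1/3}$ and needs only a second moment condition.

**A3′.** $\mathbb E\|B\circ(M-P)\|_2^2\le\kappa pm$ for every nonrandom $B$ with $\|B\|_{\max}\le1$.

When $pm\ge\log m$, A3 implies A3′ with $\kappa$ multiplied by a universal constant, by (1) and (7) below.

**Theorem 3.** *Assume A1, A3′, and $\rho\log n\le1$. Run TwoFit with $\mathcal K_1=\mathcal K_2=\mathcal F_{\tau,\gamma}$, $\varepsilon=(\rho\log n)^{1/3}$, and*
$$R_1(V)=R_2(V)=\frac{\|V\|_{S_r}^2}{2\tau^2mn},\qquad r=1+\frac1{\log n},$$
*where $\|\cdot\|_{S_r}$ is the Schatten $r$-norm. Then for every $Y\in[-1,1]^{m\times n}$,*
$$\mathbb E\max_{x\in[-1,1]^m,\ y\in[-1,1]^n}|\langle xy^\top,\widehat Y-Y\rangle|\le C(\rho\log n)^{1/3}.$$

The proof is in Appendix D. Taking $xy^\top=\mathbf 1$ debiases any bounded loss of a fixed prediction. Taking $x$ and $y$ to be indicators does so on all submatrices simultaneously.

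## 4 Conclusions

Low nuclear norm structure in the propensity scores is enough to debias matrix completion losses when entries are revealed dependently. In the range covered by Theorem 1, accuracy $\varepsilon$ takes order $\kappa\tau^2/\varepsilon^3$ revealed entries per row. Under independence, order $\tau^2/\varepsilon^2$ suffices.

Several questions remain. We do not claim a polynomial-time implementation of the estimator in Theorem 1(a). Our lower bound concerns evaluating a loss, and the excess loss of a trained predictor could converge faster. Finally, our treatment of zero propensity scores requires the positive scores to be at least a constant multiple of $p$.

---

# Supplemental Material

From here on, products of $m\times n$ matrices are entrywise, and we omit the symbol $\circ$. Put
$$\xi=\frac{M-P}p,\qquad W=\frac{\sqrt\kappa\,(\Xi+\sqrt p\,N)}p .$$
Assumption A3 reads $\xi\preceq W$. For nonrandom $B$ with $\|B\|_{\max}\le a$, it implies
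$$B\xi\preceq BW\preceq aW. \tag{1}$$
The second relation holds because, for convex $F$, the map $B\mapsto\mathbb EF(BW)$ is convex and is unchanged by flipping signs of entries of $B$.

## A Proof of Theorem 1(a)

Let $W_1,W_2,\dots$ be independent copies of $W$, and let $W^{(k)}=W_1+\dots+W_k$. Define the width of a bounded set $\mathcal C$ by
$$w(\mathcal C)=\sup_{k\ge1}\frac1{\sqrt k}\,\mathbb E\sup_{V\in\mathcal C}|\langle W^{(k)},V\rangle| .$$
For $p=1$, this is the Gaussian complexity of $\mathcal C$ times $\sqrt\kappa$, up to universal constants.

We prove a result for general models. Write $\chi=fg$, so that $\chi=1$ when $f=1/g$.

**Theorem 4.** *Let $\mathcal K_1\subseteq[-\gamma,\gamma]^{m\times n}$ be symmetric, compact, and convex, and let $\mathcal T\subseteq[-1,1]^{m\times n}$ be nonempty. Suppose that $w(\mathcal K_1)+w(\mathcal T)\le\beta$, where $\beta\in(0,1]$. Let $\mathcal K_2$ be the closed convex hull of $\{T\Gamma:T\in\mathcal T,\Gamma\in\mathcal K_1\}$, and let $\varepsilon=\beta^{2/3}$.*

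*There are regularizers $R_1,R_2$ with the following property. For every mask satisfying $P\le p$ and A3, every $Y\in[-1,1]^{m\times n}$, and every $A\in\mathcal K_1$,*
$$\mathbb E\sup_{T\in\mathcal T}|\langle T,\widehat Y-Y\chi(A)\rangle|\le C(\beta^{2/3}+\zeta),\qquad\text{where }\zeta=\langle|P/p-g(A)|,\mathbf 1\rangle .$$

The term $\zeta$ measures misspecification and vanishes when $P=p\,g(A)$. Convexity and symmetry are not restrictions on the model, because passing to the symmetric convex hull preserves width.

### Proof of Theorem 4

We may assume that $\mathcal T=-\mathcal T$. We compare TwoFit with its noiseless version. Let $A^\circ$ and $V^\circ$ be the outputs of Steps 1 and 2 when $\omega$ and $Z$ are replaced by their means $\bar\omega$ and $\bar Z$. These two outputs are nonrandom.

Define the entrywise map
$$\psi(\Gamma,V)=Zf(\Gamma)+\phi(V)(\mathbf 1-\omega h(\Gamma)).$$
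Its derivative in the first argument is
$$\dot\psi(\Gamma,V)=Zf'(\Gamma)+\omega|h'(\Gamma)|\phi(V).$$
Let $\bar\psi$ be $\psi$ with $\bar\omega,\bar Z$ in place of $\omega,Z$, and put
$$G=\bar Zf'(A^\circ)+\bar\omega|h'(A^\circ)|\phi(V^\circ).$$

Extend each $R_j$ by $+\infty$ outside $\mathcal K_j$. Optimality of the noiseless fits gives
$$\theta_1:=-\frac{\mathbf 1-\bar\omega h(A^\circ)}\varepsilon\in\partial R_1(A^\circ),\qquad \theta_2:=-\frac G\varepsilon\in\partial R_2(V^\circ).$$
With $V_1^\circ=A^\circ$ and $V_2^\circ=V^\circ$, define the nonnegative convex functions
$$D_j(V)=R_j(V)-R_j(V_j^\circ)-\langle\theta_j,V-V_j^\circ\rangle,\qquad U_j(E)=\sup_{V\in\mathcal K_j}\{\langle E,V-V_j^\circ\rangle-D_j(V)\}. \tag{2}$$
Finally, set
$$\eta=\phi(\widehat V)-\phi(V^\circ),\qquad J=\langle\omega\eta,\widehat V-V^\circ\rangle,\qquad C_0=2K(2+\gamma)(1+\max|h'|).$$

We use three lemmas, which are proved at the end of this appendix. The first holds for every realization of the mask.

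**Lemma 5.** *Let $\varepsilon\in(0,1]$ and let $R_j:\mathcal K_j\to[0,1]$ be any closed convex regularizers. Suppose that $P\le p$, that $A\in\mathcal K_1$, and that $T\Gamma\in\mathcal K_2$ for all $T\in\mathcal T$ and $\Gamma\in\mathcal K_1$. There are nonrandom $B_1,B_2$ with $\|B_j\|_{\max}\le C_0$ such that $U:=U_1(B_1\xi/\varepsilon)+U_2(B_2\xi/\varepsilon)$ satisfies*
$$D_2(\widehat V)+J/\varepsilon\le CU \tag{3}$$
*and*
$$\sup_{T\in\mathcal T}\Big|\Big\langle T,\ \widehat Y-Y\chi(A)-\xi\big(Yf(A^\circ)-\phi(\widehat V)h(A^\circ)\big)\Big\rangle\Big|\le C\big(U+\varepsilon\langle\omega,\mathbf 1\rangle+\zeta\big). \tag{4}$$

The second lemma supplies regularizers that make $U$ quadratic in the width. It uses the duality between random perturbation and regularization from online learning [Abernethy et al., 2014].

**Lemma 6.** *For every symmetric compact convex set $\mathcal C$ and every $a>0$, there is a closed convex $R:\mathcal C\to[0,1]$ such that, for all $V^\circ\in\mathcal C$ and $\theta\in\partial R(V^\circ)$, the function $U(\cdot)$ defined as in (2) satisfies*
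$$\mathbb EU(aW)\le a^2w(\mathcal C)^2 .$$

The third is a version of the contraction inequality of Maurer [2016] with an offset.

**Lemma 7.** *Let $E$ have independent, symmetric, integrable entries. Let $x_t,y_t,z_t$ be bounded families of matrices and $c_t$ a bounded family of numbers. If $|x_t-x_{t'}|\le|y_t-y_{t'}|+|z_t-z_{t'}|$ entrywise for all $t,t'$, then*
$$\mathbb E\sup_t\{\langle E,x_t\rangle+c_t\}\le\mathbb E\sup_t\{2\langle E,y_t\rangle+c_t\}+2\,\mathbb E\sup_t\langle E,z_t\rangle .$$

Since $|T\Gamma-T'\Gamma'|\le|\Gamma-\Gamma'|+\gamma|T-T'|$, Lemma 7 gives
$$w(\mathcal K_2)\le2w(\mathcal K_1)+2\gamma w(\mathcal T)\le C\beta.$$
Choose $R_1$ and $R_2$ by Lemma 6 with $a=C_0/\varepsilon$. Each $U_j$ is convex, so (1) yields
$$\mathbb EU\le C\beta^2/\varepsilon^2. \tag{5}$$

It remains to bound the noise term in (4). Define the convex function
$$\Psi(E)=\sup_{T\in\mathcal T,\,V\in\mathcal K_2}\Big\{\big\langle E,\ T\big(Yf(A^\circ)-\phi(V)h(A^\circ)\big)\big\rangle-D_2(V)\Big\}.$$
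The inner product of any $T\in\mathcal T$ with the noise term is at most $\Psi(\xi)+D_2(\widehat V)$.

The function $\phi$ is bounded by $K(1+\gamma)$ on $[-\gamma,\gamma]$ and is $(2K/\varepsilon)$-Lipschitz. We may therefore apply Lemma 7 with $t=(T,V)$, $y_t=(2K/\varepsilon)(V-V^\circ)$, $z_t=CT$, and $c_t=-D_2(V)$. Together with A3, this gives
$$\mathbb E\Psi(\xi)\le\mathbb E\Psi(W)\le\mathbb EU_2(4KW/\varepsilon)+Cw(\mathcal T)\le C(\beta^2/\varepsilon^2+\beta). \tag{6}$$
The last step uses $4K\le C_0$, (1), and Lemma 6.

Combining (3)–(6) with $\mathbb E\langle\omega,\mathbf 1\rangle\le2$ bounds the expected error by $C(\varepsilon+\beta^2/\varepsilon^2+\beta+\zeta)$. The choice $\varepsilon=\beta^{2/3}$ proves the theorem. ∎

### Specializing to the nuclear norm

We first show that if $pm\ge\log m$, then for all $k\ge1$,
$$\mathbb E\|W^{(k)}\|_2^2\le Ck\kappa m/p. \tag{7}$$
The Gaussian part is covered by $\mathbb E\|N\|_2^2\le Cm$.

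For a matrix with i.i.d. centered entries, Theorem 1.1 of Seginer [2000] bounds the mean squared spectral norm by a universal multiple of the expected largest squared row or column norm. Consider a sum of $k$ copies of $\Xi$. Each row or column norm has mean at most $\sqrt{kpm}$, and it is a convex $\sqrt k$-Lipschitz function of independent variables in $[-1,1]$. Its upper tail is therefore sub-Gaussian with variance proxy $Ck$ [Boucheron et al., 2013, Theorem 6.10]. The expected largest squared norm is at most $Ck(pm+\log m)$, which proves (7).

Since $|\langle E,V\rangle|\le\|E\|_2\|V\|_*/(mn)$, it follows that
$$w(\mathcal F_{\tau,\gamma})+w(\mathcal F_{\tau,1})\le C\sqrt\rho.$$

Each of our losses is a finite sum $\ell(s,x)=2\sum_jq_j(s)y_j(x)$, where $|q_j|,|y_j|\le1$ and each $q_j$ is 1-Lipschitz on $[-1,1]$. For the squared error, take $y_j(x)\in\{1,x,x^2\}$. For finite $\mathcal X$, take the indicators of its elements.

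Let $\mathcal T$ consist of all $q_j(S)$ with $S\in\mathcal F_{\tau,1}$. Apply Lemma 7 to $q_j(S)-q_j(0)\mathbf 1$ and use $0,\mathbf 1\in\mathcal F_{\tau,1}$. This gives $w(\mathcal T)\le C\sqrt\rho$.

Now use Theorem 4 with $\mathcal K_1=\mathcal F_{\tau,\gamma}$ and $\beta=C\sqrt\rho$, once for each matrix $Y_j=y_j(X^*)$. The estimator
$$\widehat L(S)=2\sum_j\langle q_j(S),\widehat Y_j\rangle$$
satisfies Theorem 1(a). If $C\sqrt\rho>1$, the estimator $\widehat L=0$ does. ∎

### Proofs of the lemmas

*Proof of Lemma 5.* We use the bounds $|Z|\le\omega$, $|\bar Z|\le\bar\omega$, $\omega\ge1$, $1\le\bar\omega\le2$, $h'\le-c$, and $1\le\phi'\le2K/\varepsilon$.

**Bias of the noiseless fits.** Let $\Delta=A^\circ-A$ and $e=P/p-g(A)$, so that $\mathbf 1-\bar\omega h(A)=-e\,h(A)$. Optimality of $A^\circ$ and $0\le R_1\le1$ give $\langle\mathbf 1-\bar\omega h(A^\circ),\Delta\rangle\le\varepsilon$. Hence
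$$c\langle\Delta,\Delta\rangle\le\langle\bar\omega(h(A)-h(A^\circ)),\Delta\rangle\le\varepsilon+2\gamma\zeta. \tag{8}$$

Since $|f'|\le K|h'|$, and $x(1-\tanh x)\le1$ for $x\ge0$, we have entrywise
$$GV^\circ\ge-K\bar\omega|h'(A^\circ)|\,|V^\circ|\big(1-\tanh(|V^\circ|/\varepsilon)\big)\ge-C\varepsilon.$$
Optimality of $V^\circ$ then gives $-\langle G,V\rangle\le\varepsilon-\langle G,V^\circ\rangle\le C\varepsilon$ for all $V\in\mathcal K_2$. Taking $V=\pm T\Delta/2$ shows that $|\langle T,G\Delta\rangle|\le C\varepsilon$.

Taylor's theorem gives, entrywise,
$$\bar\psi(A^\circ,V^\circ)=\bar\psi(A,V^\circ)+G\Delta+O(\Delta^2).$$
Also $\bar\psi(A,V^\circ)=Y\chi(A)+O(|e|)$. Therefore
$$\sup_{T\in\mathcal T}|\langle T,\bar\psi(A^\circ,V^\circ)-Y\chi(A)\rangle|\le C(\varepsilon+\zeta). \tag{9}$$

**Stability of the first fit.** Let $d_1=\widehat A-A^\circ$ and $B_1=h(A^\circ)$. Optimality of $\widehat A$ gives
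$$\langle\mathbf 1-\omega h(\widehat A),d_1\rangle+\varepsilon\big(R_1(\widehat A)-R_1(A^\circ)\big)\le0.$$
Substituting the definition of $D_1$ and $\bar\omega=\omega-\xi$, we obtain
$$c\langle\omega,d_1^2\rangle\le\langle\omega(h(A^\circ)-h(\widehat A)),d_1\rangle\le\langle B_1\xi,d_1\rangle-\varepsilon D_1(\widehat A)\le\varepsilon U. \tag{10}$$

**Stability of the second fit.** Let $d_2=\widehat V-V^\circ$ and $B_2=-2\big(Yf'(A^\circ)+|h'(A^\circ)|\phi(V^\circ)\big)$. In the same way, optimality of $\widehat V$ gives
$$\langle\dot\psi(\widehat A,\widehat V)-G,d_2\rangle+\varepsilon D_2(\widehat V)\le0.$$
Changing one argument at a time, we have entrywise
$$\dot\psi(\widehat A,\widehat V)-G=\omega|h'(\widehat A)|\eta+O(\omega|d_1|)-\tfrac12B_2\xi.$$
Because $J\ge\langle\omega,d_2^2\rangle$, the Cauchy–Schwarz inequality, (10), and (2) yield
$$cJ+\varepsilon D_2(\widehat V)\le C\sqrt{\varepsilon UJ}+\tfrac12\langle B_2\xi,d_2\rangle\le C\sqrt{\varepsilon UJ}+\tfrac\varepsilon2\big(D_2(\widehat V)+U\big).$$
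Rearranging proves (3).

**The output.** We have the identity
$$\widehat Y-\bar\psi(A^\circ,V^\circ)=\big[\psi(\widehat A,\widehat V)-\psi(A^\circ,\widehat V)\big]+\xi\big(Yf(A^\circ)-\phi(\widehat V)h(A^\circ)\big)+\eta\big(\mathbf 1-\bar\omega h(A^\circ)\big).$$
The first term is at most $C\omega|d_1|\le C\omega(\varepsilon+d_1^2/\varepsilon)$ in absolute value. By (10), its mean absolute entry is at most $C(\varepsilon\langle\omega,\mathbf 1\rangle+U)$.

The third term is at most $C(\eta^2+\Delta^2+e^2)$ in absolute value. Here $\langle\eta,\eta\rangle\le2KJ/\varepsilon\le CU$ and $e^2\le|e|$. By (8), its mean absolute entry is at most $C(U+\varepsilon+\zeta)$. Adding (9) proves (4). ∎

*Proof of Lemma 6.* The case $\mathcal C=\{0\}$ is trivial, so suppose that $w:=w(\mathcal C)>0$. Put
$$s(\theta)=\max_{V\in\mathcal C}\langle\theta,V\rangle,\qquad k=\lfloor(aw)^{-2}\rfloor,\qquad F(\theta)=\mathbb Es(\theta+aW^{(k)}),$$
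with $W^{(0)}=0$. Jensen's inequality and subadditivity give $s\le F\le s+aw\sqrt k\le s+1$. The convex conjugate $F^*$ therefore lies in $[-1,0]$ on $\mathcal C$ and is infinite elsewhere.

Take $R=1+F^*$. Then $R^*=F-1$, and for $\theta\in\partial R(V^\circ)$,
$$U(E)=F(\theta+E)-F(\theta)-\langle E,V^\circ\rangle.$$
Let $V_*$ attain the maximum in $s(\theta+aW^{(k+1)})$, chosen as a measurable function of $W^{(k+1)}$. Since $W_1,\dots,W_{k+1}$ are exchangeable,
$$\begin{aligned}
\mathbb EU(aW)&=\mathbb E\big[s(\theta+aW^{(k+1)})-s(\theta+aW^{(k)})\big]\le a\,\mathbb E\langle W_{k+1},V_*\rangle\\
&=\frac a{k+1}\,\mathbb E\langle W^{(k+1)},V_*\rangle\le\frac{aw}{\sqrt{k+1}}\le a^2w^2. \qquad∎
\end{aligned}$$

*Proof of Lemma 7.* Condition on the absolute values of the entries of $E$, and absorb them into $x,y,z$. Consider one coordinate, with random sign $\sigma$, and collect all other terms in $r_t$. Let $\sigma'$ be an independent sign. Since $|a|+|b|\le2\mathbb E|\sigma a+\sigma'b|$,
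$$\begin{aligned}
\mathbb E\sup_t(\sigma x_t+r_t)&=\tfrac12\sup_{t,t'}(x_t-x_{t'}+r_t+r_{t'})\\
&\le\tfrac12\mathbb E\sup_{t,t'}\big(2|\sigma(y_t-y_{t'})+\sigma'(z_t-z_{t'})|+r_t+r_{t'}\big)\\
&=\mathbb E\sup_t(2\sigma y_t+2\sigma'z_t+r_t).
\end{aligned}$$
In the last step, the absolute value can be dropped because $t$ and $t'$ may be exchanged. Repeat this for every coordinate, split the resulting supremum in two, and remove the conditioning. ∎

## B Proof of Theorem 1(b)

We begin with sufficient conditions for A3.

**Lemma 8.** *(i) Suppose that, given a random $Q\in[0,p]^{m\times n}$, the entries of $M$ are independent with mean $Q$. If $Q-P\preceq\sqrt{\kappa p}\,N$ and $\kappa\ge4$, then A3 holds.*

*(ii) Suppose that $P\le p$ and that the entries can be partitioned into $k$ classes, each consisting of mutually independent entries. Then A3 holds with $\kappa=4k^2$.*

*Proof.* Let $\Sigma$ be a matrix of independent signs. Given $Q$, symmetrization shows that $M-Q\preceq2\Sigma M$. Couple $M\le M'$, where $M'$ has i.i.d. Bernoulli($p$) entries. Conditioning on $(M,M')$ and applying Jensen's inequality gives $2\Sigma M\preceq2\Sigma M'$, which has the law of $2\Xi$. Thus $M-P\preceq2\Xi+(Q-P)$ with independent summands, and (i) follows.

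For (ii), let $I_j$ be the indicator matrix of class $j$. Then $M-P$ is the average of the $k$ matrices $kI_j(M-P)$, each of which is $\preceq2k\Xi$. Jensen's inequality finishes the proof. ∎

The examples in Section 3 follow from this lemma, greedy coloring, and van Handel's theorem.

We now construct two priors on instances that give exactly the same law of the observations. Under the first, all propensity scores are equal, and a shared shock affects how often ones are revealed. Under the second, the propensity scores vary slightly, and the shock affects how often zeros are revealed.

**Construction.** Set
$$k=\lceil(4/\rho)^{1/6}\rceil,\qquad\delta=\frac1{32k},\qquad b=\min\{n,\lfloor\kappa k^2/p\rfloor\}.$$
Since $\rho\le c$, we may assume that $k$ exceeds any given constant. Divide the columns into $\lceil n/b\rceil$ groups of size at most $b$. A *cell* is the intersection of a row and a group. All cells are generated independently.

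Let $J$ be an integer random variable with $\mathbb P(J=j)=\nu_j\propto(k-|j|)_+^2$. Let $s$ be an independent uniform sign, and define
$$I=J+s,\qquad t=\mathbb E[s\mid I]=\frac{\nu_{I-1}-\nu_{I+1}}{\nu_{I-1}+\nu_{I+1}}.$$
Then $|I|\le k$, $|t|\le1$, $\mathbb EI=\mathbb Et=0$, and $\mathbb E[It]=\mathbb E[Is]=1$. The normalizing constant of $\nu$ is $(2k^3+k)/3$. With the convention $0/0=0$, we get
$$\mathbb Et^2=\sum_i\frac{(\nu_{i-1}-\nu_{i+1})^2}{2(\nu_{i-1}+\nu_{i+1})}\le\sum_i\big(\sqrt{\nu_{i-1}}-\sqrt{\nu_{i+1}}\big)^2\le\frac{4(2k+1)}{2k^3/3}\le\frac{18}{k^2}. \tag{11}$$

To draw an instance, draw a label for each cell and fill that cell of $X^*$ with i.i.d. Bernoulli($\mu$) entries. The labels and $X^*$ are then fixed. To draw the mask for this instance, draw a shock $s$ for each cell. Then reveal each entry of the cell independently, with probability $pq_x$ if its value is $x$. The two priors use the following values.

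| | Prior 1 | Prior 2 |
|---|---|---|
| Label | $J$ | $I$ |
| Law of the shock | uniform | law of $s$ given $I$ |
| $\pi$ | $\frac12$ | $\frac12+\delta t$ |
| $\mu$ | $\frac12+2\delta J$ | $(\frac14+\delta I)/\pi$ |
| $q_1$ | $\pi+\delta s/\mu$ | $\pi$ |
| $q_0$ | $\pi$ | $\pi+\delta(s-t)/(1-\mu)$ |

In both cases, $\mu\in[\frac14,\frac34]$ and $q_0,q_1\in[0,1]$. Averaging over the shock shows that, in every instance, each entry of a cell has propensity score $p\pi$.

**The observations have the same law.** The pair $(I,s)$ has the same law under both priors. Given this pair, the observations in a cell are i.i.d. Under either prior,
$$\mu q_1=\tfrac14+\delta I,\qquad\mu q_1+(1-\mu)q_0=\tfrac12+\delta s.$$
After multiplication by $p$, these are the probabilities that an entry is revealed as a one and that it is revealed at all. They determine the law of an observation.

**The losses differ.** For both losses, $L:=L_{\rm full}(0)=\langle X^*,\mathbf 1\rangle$. Under Prior 1, $\mathbb E_1L=\frac12$. Under Prior 2,
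$$\mu=(\tfrac12+2\delta I)(1-2\delta t)+4\delta^2t^2\mu,$$
and hence
$$\mathbb E_2L=\tfrac12-4\delta^2+4\delta^2\,\mathbb E[t^2\mu]\le\tfrac12-\delta^2. \tag{12}$$

**Every instance satisfies A3.** Let $Q$ be the matrix of reveal probabilities given the shocks. On a cell, $Q-P=(s-\mathbb Es)v$, where the expectation is for the given instance and $v$ is a fixed vector with entries at most $4p\delta$ in absolute value.

A centered variable in $[-2,2]$ is $\preceq$ twice a uniform sign, which is $\preceq$ three times a standard Gaussian. Adding independent Gaussian noise orthogonal to $v$ shows that $(s-\mathbb Es)v$ is $\preceq3|v|$ times a standard Gaussian vector, where $|v|$ is the Euclidean norm. Moreover,
$$9|v|^2\le144p^2\delta^2b\le\kappa p.$$
The cells are independent, so $Q-P\preceq\sqrt{\kappa p}\,N$, and Lemma 8(i) applies.

**A1 holds with high probability.** Under Prior 1, $A=0$. Under Prior 2, $A$ equals $g^{-1}(\pi)$ on each cell. Its entries satisfy $|A_{u,i}|\le5\delta|t|\le\gamma$, and its rank is at most $2n/b$.

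By (11), the average of $t^2$ over all entries has mean at most $18/k^2$. Each cell has weight at most $1/m$ in this average, so its variance is at most $18/(mk^2)$. Also $m\ge n\ge4/\rho\ge(k-1)^6$. By Chebyshev's inequality, the average exceeds $36/k^2$ with probability at most $k^2/(18m)$, which is at most $\delta^2/2$ for large $k$. Outside this event,
$$\frac{\|A\|_*^2}{mn}\le\frac{2n}b\,\langle A,A\rangle\le\frac{2n}b\cdot25\delta^2\cdot\frac{36}{k^2}\le\frac{2n}{bk^4}\le\max\Big\{\frac2{k^4},\frac{4pn}{\kappa k^6}\Big\}\le\tau^2.$$

**Conclusion.** We may assume that $\widehat L\in[0,1]$. Let $\mathcal R$ be its largest expected error over the constructed instances that satisfy A1. Since $\mathbb E_1\widehat L=\mathbb E_2\widehat L$, (12) gives
$$\delta^2\le\mathbb E_1|\widehat L-L|+\mathbb E_2|\widehat L-L|\le2\mathcal R+\delta^2/2.$$
Thus $\mathcal R\ge\delta^2/4\ge c\rho^{1/3}$. ∎

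## C Proof of Proposition 2

Let $Y=\ell(S,X^*)/4$. If $P$ is known, inverse propensity weighting estimates $\langle Y,\mathbf 1\rangle$ with error $\langle\xi,Y/g(A)\rangle$. By A3, its second moment is at most $C\kappa/(pmn)$.

For independent entries, we adapt the sample splitting construction of Wang and Shah [2024]. Write $\mathcal F=\mathcal F_{\tau,\gamma}$ and $\|E\|_{\mathcal F}=\sup_{\Gamma\in\mathcal F}\langle E,\Gamma\rangle$. Assign the entries independently and uniformly to three folds, with indicator matrices $I_1,I_2,I_3$.

Let $\widehat A$ minimize $\langle I_1,\tilde g(\Gamma)-M\Gamma/p\rangle$ over $\mathcal F$, where $\tilde g'=g$, and put $\Delta=\widehat A-A$. Optimality gives $c\langle I_1,\Delta^2\rangle\le2\|I_1\xi\|_{\mathcal F}$. Symmetrization and Lemma 7 give
$$\mathbb E\sup_{\Gamma\in2\mathcal F}\langle\mathbf 1-3I_1,\Gamma^2\rangle\le C\tau/\sqrt n.$$
Together with (1) and (7), these bounds show that $\mathbb E\langle\Delta,\Delta\rangle\le C\sqrt\rho$.

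Put $G=Yg(A)f'(\widehat A)$. Let $\widehat G$ minimize $\|I_2Zf'(\widehat A)-I_3G'\|_{\mathcal F}$ over $\|G'\|_{\max}\le\max|f'|$. The matrix $G$ is feasible, and it is fixed given the first fold. Its residual is
$$I_2\xi Yf'(\widehat A)+(I_2-I_3)G.$$
Given the first fold, the second summand has independent, centered, bounded entries. Both summands therefore have expected $\|\cdot\|_{\mathcal F}$ at most $C\sqrt\rho$. The triangle inequality gives $\mathbb E\|I_3(G-\widehat G)\|_{\mathcal F}\le C\sqrt\rho$.

Estimate $\langle I_3,Y\rangle$ by
$$\Big\langle I_3,\ Zf(\widehat A)+\widehat G\,\frac{M/p-g(\widehat A)}{g'(\widehat A)}\Big\rangle .$$
Given the first two folds, its variance is at most $C/(pmn)$. By Taylor's theorem, its conditional bias is $\langle I_3(G-\widehat G),\Delta\rangle+O(\langle\Delta,\Delta\rangle)$. Its expected absolute error is thus at most $C\sqrt\rho$. Rotate the roles of the folds and add the three estimates. ∎

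## D Proof of Theorem 3

Let $\mathcal T$ be the set of matrices $xy^\top$ in the statement. Entrywise multiplication by such a matrix does not increase the nuclear, spectral, or maximum norm. Hence Lemma 5 applies, with $\zeta=0$.

For $1<r\le2$, the function $\frac12\|\cdot\|_{S_r}^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_{S_r}$ [Ball et al., 1994]. For our choice of $r$, we have $\|V\|_{S_r}\le\|V\|_*\le e\|V\|_{S_r}$, where $e$ is Euler's number. Thus $0\le R_j\le1$, and
$$D_j(V)\ge\frac{\|V-V_j^\circ\|_*^2}{2e^2\tau^2mn\log n},\qquad U_j(E)\le\frac{e^2\tau^2\log n}{2mn}\|E\|_2^2.$$
By A3′, every nonrandom $B$ with $\|B\|_{\max}\le C$ satisfies
$$\mathbb E\sup_{T\in\mathcal T}U_j(TB\xi/\varepsilon)\le\frac{C\rho\log n}{\varepsilon^2}=C\varepsilon,\qquad\mathbb E\sup_{T\in\mathcal T}\langle T,B\xi\rangle\le C\sqrt\rho\le C\varepsilon. \tag{13}$$
In particular, $\mathbb EU\le C\varepsilon$.

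It remains to bound the noise term in (4). Write $d_2=\widehat V-V^\circ$ and $\eta=\phi'(V^\circ)d_2+\lambda$. Since $|\phi''|\le2\phi'/\varepsilon$, integrating twice gives $|\lambda|\le2\eta d_2/\varepsilon$ entrywise. The noise term equals
$$\xi\big(Yf(A^\circ)-\phi(V^\circ)h(A^\circ)\big)+\frac{B_3\xi d_2}\varepsilon-\xi h(A^\circ)\lambda,$$
where $B_3=-\varepsilon\phi'(V^\circ)h(A^\circ)$ is nonrandom and $\|B_3\|_{\max}\le2K$.

The first summand is covered by (13). The inner product of $T$ with the second is at most $D_2(\widehat V)+U_2(TB_3\xi/\varepsilon)$. Since $|\xi|\le\omega$, the inner product with the third is at most $2J/\varepsilon$. By (3) and (13), each contributes at most $C\varepsilon$ in expectation, uniformly over $T$. ∎

## E Allowing Propensity Scores of 0

An entry with $P_{u,i}=0$ is never revealed, so its loss cannot be identified. The identifiable part of the loss is
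$$L_+(S)=\frac1{mn}\sum_{(u,i):\,P_{u,i}>0}\ell(S_{u,i},X^*_{u,i}).$$
Take $\gamma=1$ and $g(x)=(1+x)/2$. Assumption A1 then says that $0\le P\le p$ and $\|2P/p-\mathbf 1\|_*\le\tau\sqrt{mn}$.

**Corollary 9.** *Fix $a\in(0,\frac14]$. Use the link above, and suppose that every propensity score lies in $\{0\}\cup[ap,p]$, with the locations of the zeros unknown. Then both parts of Theorem 1 hold for $L_+$, with constants that also depend on $a$. Theorem 3 holds with the target $Y$ set to zero wherever $P$ is zero.*

*Proof.* Choose a twice continuously differentiable $f$ that equals $1/g$ wherever $g\ge a$. Then $\chi(A)=f(A)g(A)$ is the indicator matrix of $\{P>0\}$. The arguments of Appendices A and D estimate $Y\chi(A)$ and do not use a lower bound on $g$, so the upper bounds follow.

In Appendix B, every propensity score is at least $p/4$, so $L_+=L_{\rm full}$. The link enters that proof only through the bound $|g^{-1}(\frac12+\delta t)|\le5\delta|t|$, which also holds here. ∎

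Taking $Y=\mathbf 1$ estimates the fraction of entries that can be revealed, at the same rate.
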